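# Local Auctions for Crowdsourced Mobile Streaming: Truthful and Near-Efficient at Constant Radius under Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile streaming, users auction their downloading opportunities to their neighbors. Separate auctions need little coordination, but they do not maximize the welfare of the network. One Vickrey–Clarke–Groves (VCG) auction does, but its outcome can depend on arbitrarily distant bids. We show that this conflict almost disappears when valuations are gross substitutes and the encounter graph has degree at most $\Delta$. For every $\varepsilon>0$, we give a universally truthful mechanism whose expected welfare is at least $1-\varepsilon$ times the optimum. Each user's allocation and payment depend only on bids within a radius determined by $\Delta$ and $\varepsilon$. The mechanism needs no prior and no bound on values or network size, and it uses one shared random number. If each opportunity is worth at most 1, private randomness and radius $O(\varepsilon^{-4}\log^4(\Delta/\varepsilon))$ suffice for an additive loss of $\varepsilon$ per opportunity. The key step is to prove that small random fees make VCG prices exactly computable from nearby bids with high probability. For submodular valuations, no constant radius gives near-optimal welfare, even without incentive constraints.

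## I. Introduction

### A. Background and Motivation

A crowdsourced mobile streaming (CMS) system lets nearby users download video segments for one another. Tang et al. [1] designed incentives for it. Each downloader runs a Vickrey-score auction among the users he encounters, and each such auction is truthful and efficient when considered alone.

The auctions interact, however. A user who buys from one downloader needs less from a second. The second can then serve another user, who frees a third downloader, and so on. Separate auctions ignore these chains. A joint auction accounts for them, but it makes users wait for the whole network. The cost of waiting is the reason that [1] avoids pooling auctioneers.

This raises a basic question about decentralized markets. *Can a mechanism be exactly truthful and nearly efficient for the whole network, while each decision uses only nearby bids?*

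Approximation algorithms do not answer it, since VCG payments generally lose truthfulness when the allocation is only approximately optimal. Cutting the network into bounded clusters does not answer it either. In an expander, every such partition cuts a constant fraction of the encounters.

### B. Solution Approach and Contribution

We answer the question positively for gross-substitutes valuations on bounded-degree graphs, in one scheduling period with public downloading costs.

We first add small random fees to the downloading opportunities. For each bidder, we then test whether his network-wide VCG prices are determined by the other bids near him. If so, he buys at those prices. Otherwise he is excluded. The test ignores his own bid, so the mechanism is truthful. The main work is to prove that exclusion is rare.

Our contributions are as follows.

- *Locality of VCG prices.* For bounded values and suitable random fees, removing one opportunity changes the owners of only a constant number of others in expectation. With high probability, prices are then exactly independent of distant bids. The graph and the gross-substitutes valuations may be worst-case.
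- *Bounded values.* If each opportunity is worth at most 1, a radius polynomial in $\log\Delta$ and $1/\varepsilon$ gives an additive loss of $\varepsilon$ per opportunity (Theorem 1).
- *Arbitrary values.* With one shared random number, a radius depending only on $\Delta$ and $\varepsilon$ gives a $1-\varepsilon$ fraction of the optimal welfare (Theorem 2). This is our main result. The radius obtained is very large.
- *A limit on the valuation class.* The main result fails for submodular valuations, even with non-strategic users (Proposition 3).

Section II reviews related work, and Section III gives the model. Section IV presents the local auction, and Section V modifies it for arbitrary values. Section VI gives the impossibility result, and Section VII concludes.

## II. Related Work

### A. Cooperative Streaming and Distributed Mechanisms

Gao et al. [2] study online welfare maximization in CMS, taking users' cooperation as given. Distributed implementations of VCG [5] spread the computation among agents, but the outcome still depends on all bids. The mechanisms in [6] use messages between neighbors and attain efficiency at Nash equilibrium.

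The closest works are on local mechanisms. Hassidim, Mansour, and Vardi [3] introduced local computation mechanisms, including truthful $1/2$-approximations for restricted unit-demand bidders. Hirvonen and Ranjbaran [4] obtain local mechanisms for single-parameter graph problems from monotone distributed algorithms.

For general valuations, one can run VCG inside the clusters of a random low-diameter partition [7]. This loses a fraction $\varepsilon$ of the welfare, but uses radius $O(\varepsilon^{-1}\log n)$ on $n$ nodes. To our knowledge, no earlier truthful mechanism for multi-dimensional bidders attains $1-\varepsilon$ with radius independent of $n$, even for unit demand. Some dependence on $\Delta$ is to be expected, since approximating maximum matching takes $\Omega(\log\Delta/\log\log\Delta)$ rounds [8].

**Table I. Truthful mechanisms for multi-dimensional bidders**

| Mechanism | Valuations | Welfare guarantee | Radius |
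|---|---|---|---|
| Vickrey-score [1] | Decreasing marginal scores | Within one auction | Constant |
| Global VCG | Arbitrary | Optimal | Network diameter |
| Clustered VCG | Arbitrary | $1-\varepsilon$ | $O(\varepsilon^{-1}\log n)$ |
| **This paper** | Gross substitutes | $1-\varepsilon$ | Function of $\Delta,\varepsilon$ |

### B. Random Perturbations and Correlation Decay

Vöcking [9] combined random additive perturbations with bidder drop-outs to obtain universal truthfulness in multi-unit auctions. We use this design principle to obtain locality. Setting prices from a sample of excluded bidders is standard [10], as is shifting weight classes on a logarithmic scale [11].

Correlation decay for matchings with random weights has been studied on locally tree-like graphs, subcubic graphs, and lattices [12]–[14]. Our use of chains of changes resembles the disagreement paths of the monomer-dimer model [15]. Passing from a bounded expected number of changes to exponential decay is related to coupling independence [16]. The new ingredient here is Lemma 3, which yields such a bound for exact optima of gross-substitutes markets.

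## III. System Model

### A. Crowdsourced Mobile Streaming

We consider one scheduling period. A *slot* is an opportunity to download one segment, so a downloader offering several segments has several slots.

The *encounter graph* $G$ is a finite bipartite graph joining each bidder $i$ to the set $N(i)$ of slots he can use. Its set of slots is $\mathcal J$. All degrees are at most a known number $\Delta\ge2$. Distances are counted in edges, and nodes have distinct identifiers. A ball of radius $d$ contains at most $\Delta^{d+1}$ nodes.

An *allocation* $A$ is a set of edges with at most one edge at each slot. It gives bidder $i$ a bundle $A_i\subseteq N(i)$. An unsold slot has "nobody" as its owner.

### B. User Model

Following the efficient score function of [1], let $v_i(S)$ be bidder $i$'s utility from the slots $S$ minus their downloading costs, maximized over bitrates. We set $v_i(\emptyset)=0$. Costs are public, while the function $v_i$ is private.

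A bidder who receives $S$ chooses the bitrates, reimburses the downloaders, and pays a price to the platform. His payoff is $v_i(S)$ minus that price.

**Assumption 1 (Gross Substitutes).** For all $S,T\subseteq N(i)$ and $j\in S\setminus T$, there is $T'\subseteq T\setminus S$ with $|T'|\le1$ such that
$$v_i(S)+v_i(T)\le v_i\big((S\setminus\{j\})\cup T'\big)+v_i\big((T\cup\{j\})\setminus T'\big).$$

This exchange property, also called $M^\natural$-concavity, is equivalent to the usual gross-substitutes condition [17]. Monotonicity is not required. We impose Assumption 1 on valuations and reports everywhere except Section VI.

The class includes unit-demand valuations. It also includes sums of slot-specific net quality gains, concave functions of the number of slots taken from each downloader, and a concave buffer gain in the total number of slots [18]. A degradation loss that couples bitrates across downloaders is covered only when it preserves Assumption 1.

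The social welfare of $A$ is $v(A)=\sum_i v_i(A_i)$. Its maximum is $\mathrm{OPT}$.

### C. Problem Formulation

The graph is public and devices execute the protocol faithfully. Only the reports of valuations are strategic. We seek mechanisms with the following properties.

- *Feasibility:* the outcome is always an allocation.
- *Universal truthfulness:* for every realization of the randomness, truthful reporting is a dominant strategy.
- *Individual rationality and no deficit:* truthful payoffs and all prices are nonnegative.
- *$r$-locality:* each bidder's bundle and price depend only on the graph, identifiers, reports, and random choices within distance $r$, together with any shared randomness.

An $r$-local mechanism runs in $O(r)$ rounds of messages between neighbors, with no limit on message size. Throughout, $0<\varepsilon<1$.

## IV. Local Auction-Based Mechanism

### A. Auction-Based Incentive Mechanism

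A *market* consists of some bidders, a set $J$ of slots, and a fee $f_{ij}\ge0$ on each edge between them. The *net welfare* of an allocation is $v(A)-\sum_{ij\in A}f_{ij}$. For $X\subseteq J$, let $W(X)$ be the largest net welfare using only slots in $X$, and let $A(X)$ attain it.

To break ties, give each edge $e$ a distinct positive integer label $\mathrm{id}(e)$ computed from its endpoints' identifiers, and add $\xi^{\mathrm{id}(e)}$ to its fee. Optimal choices and equality tests refer to all sufficiently small $\xi>0$. Thus $A(X)$ is always unique. Payments and expectations are evaluated at $\xi=0$.

**Definition 1 (Interaction).** For disjoint $S,Y\subseteq J$, let
$$I(S;Y)=W(J\setminus S)+W(J\setminus Y)-W(J)-W\big(J\setminus(S\cup Y)\big).$$

This is the amount by which withdrawing $Y$ raises the VCG price of $S$.

**Framework 1 (Local Vickrey Auction).** Fix the fees and an odd integer $R\ge3$. For each bidder $i$:

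1. Form the *test market* of all other bidders at distance less than $R$ and all slots at distance at most $R$. Let $\partial$ be the slots at distance exactly $R$.
2. Call $i$ *active* if $I(N(i);\partial)=0$ in this market.
3. If $i$ is active, give him the bundle $S\subseteq N(i)$ maximizing his reported $v_i(S)-p_i(S)$, and charge
$$p_i(S)=\sum_{j\in S}f_{ij}+W(J)-W(J\setminus S),$$
computed in the test market. Otherwise he receives and pays nothing.

**Example 1.** Let $R=3$ and $N(i)=\{a\}$. One rival wants a single slot and has net values 5 for $a$ and $y$ for another slot $b$. If $y=3$, then $i$'s externality from taking $a$ can range from 2 to 5, depending on distant demand for $b$. Here $I=3$, and $i$ is inactive. If a fee makes $y$ negative, the externality is 5 regardless of distant bids. Then $I=0$, and $i$ is active.

We next specify the fees.

**Definition 2 (Random Fees).** Fix $\rho,\eta\in(0,1]$. Each slot $j$ independently draws:

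- a number $z_j$, uniform on $[0,1]$ with probability $\rho$ and uniform on $[0,\eta]$ otherwise;
- independent exponential variables $x_{ij}$ of mean $\eta$, one for each neighbor $i$ in $G$.

Its fees at *scale* $V$ with *floor* $\tau_j\ge0$ are
$$f_{ij}=\tau_j+V\Big(z_j+\max_kx_{kj}-x_{ij}\Big).\tag{1}$$

Put $C=1+1/(\rho\eta)$. The density $g$ of $z_j$ satisfies $\rho\le g\le C$ on $[0,1]$. The maximum of at most $\Delta$ of the exponentials has mean at most $\eta(1+\ln\Delta)$. Hence
$$\tau_j\le f_{ij},\qquad \mathbb E f_{ij}\le\tau_j+V\big(\rho/2+\eta/2+\eta\ln\Delta\big).\tag{2}$$

### B. Truthfulness and Feasibility

For $Z\subseteq J$, let $\Gamma(Z)$ consist of $Z$ and all endpoints of edges in $A(J)\triangle A(J\setminus Z)$. These are the nodes affected by withdrawing $Z$.

**Lemma 1 (Structure of Optima).** *In every market:*

*(a) $W$ is nondecreasing and submodular. Hence $I$ is nonnegative and nondecreasing in each argument.*

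*(b) Every component of the edge set $A(J)\triangle A(J\setminus Z)$ contains a slot of $Z$.*

*(c) For any slot $o$, at most one slot is sold in $A(J\setminus\{o\})$ and unsold in $A(J)$.*

*(d) If $\Gamma(S)\cap\Gamma(Y)=\emptyset$, then $I(S;Y)=0$.*

An *extension across* $\partial\subseteq J$ adds new slots that are not adjacent to old bidders, and new bidders that are not adjacent to $J\setminus\partial$.

**Lemma 2 (Screening).** *If $I(N;\partial)=0$, then in every extension across $\partial$, withdrawing any $S\subseteq N$ lowers the optimal net welfare by exactly $W(J)-W(J\setminus S)$.*

**Proposition 1 (Truthfulness).** *If the fees do not depend on the participating bidders' reports, Framework 1 is feasible, universally truthful, and individually rational, with no deficit. Each active bidder receives his bundle in the allocation that maximizes net welfare over the whole network.*

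The proofs are in Appendices A and B.

### C. Conditions for Passing the Test

Consider a market with fixed valuations whose slots have independent fee vectors. Fix $V>0$ and designate a set of *regular* slots. A regular slot $j$ must have fees (1) at scale $V$ with a fixed floor, and must satisfy $v_i(\{j\})\le V$ for all its bidders in the market. Other slots are unrestricted.

**Lemma 3 (One Slot).** *If $j$ is regular and $Z\subseteq J\setminus\{j\}$, then*
$$\Pr[j\in\Gamma(Z)]\le C\,\Pr[\,j\text{ is sold in }A(J\setminus Z)\text{ and unsold in }A(J)\,].$$

Intuitively, extra supply starts a chain of exchanges. Lemma 3 says that the probability of the chain stopping at a slot is a fixed fraction of the probability of its reaching that slot. By Lemma 1(c), it can stop only once. It must therefore be short.

Let $\delta(o,y)$ be the least number of regular slots other than $o$ on a path from $o$ to $y$. Put $q_k=Ce^{-(k-1)/C}$.

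**Lemma 4 (Short Chains).** *For any slot $o$, the expected number of regular slots in $\Gamma(\{o\})\setminus\{o\}$ is at most $C$. Moreover, for $k\ge1$,*
$$\Pr[\,\Gamma(\{o\})\text{ contains a node }y\text{ with }\delta(o,y)\ge k\,]\le q_k.$$

Truthfulness needs exact prices, so decay alone is not enough. Fix a bidder $i$ and delete him from the market. Define the *depth* of a node $y$ as $\min_{o\in N(i)}\delta(o,y)$. For $k\ge1$, let $\Lambda_k$ be the regular slots of depth $k$. The *inner market of depth $\ell$* consists of $\Lambda_\ell$ and all nodes of depth less than $\ell$.

For $\zeta\in(0,1)$ and $b\ge1$, define
$$L=1+\Big\lceil C\ln\frac{2\Delta C}{\zeta}\Big\rceil,\qquad
\ell=L+1+\Big\lceil C\ln\frac{2bC^3}{\zeta}\Big\rceil.\tag{3}$$

**Proposition 2 (Exact Locality).** *Suppose $|\Lambda_L|\le b$, and every node of the inner market of depth $\ell$ is at distance less than $R$ from $i$. Then $i$ is active with probability at least $1-\zeta$.*

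The proofs are in Appendices C–E.

### D. Efficiency

**Mechanism 1 (Bounded Values).** Use fees (1) with
$$V=1,\qquad\tau_j=0,\qquad\rho=\frac\varepsilon2,\qquad\eta=\frac{\varepsilon}{4(1+\ln\Delta)}.$$
In (3), take $\zeta=\varepsilon/(2\Delta)$ and $b=\Delta^{2L+1}$. Run Framework 1 with $R=2\ell+3$.

**Theorem 1 (Efficiency for Bounded Values).** *Suppose degrees are at most $\Delta$, valuations are gross substitutes, and $v_i(\{j\})\le1$ on every edge. Mechanism 1 is feasible, universally truthful, and individually rational, with no deficit. It uses only private randomness and is $R$-local with*
$$R=O\big(\varepsilon^{-4}\log^3\Delta\,\log(\Delta/\varepsilon)\big).$$
*Its expected welfare is at least $\mathrm{OPT}-\varepsilon|\mathcal J|$.*

*Proof.* Proposition 1 gives feasibility and the incentive properties. We have $C=O(\varepsilon^{-2}\log\Delta)$, $L=O(C\log(\Delta/\varepsilon))$, and $\ell=O(CL\log\Delta)$. This gives the bound on $R$.

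Every slot is regular, so $\Lambda_k$ is the set of slots at distance $2k+1$ from $i$. Proposition 2 applies, and each bidder is inactive with probability at most $\zeta$.

Let $A$ maximize net welfare and let $A^*$ maximize welfare. Since fees are nonnegative,
$$v(A)\ge \mathrm{OPT}-\sum_{ij\in A^*}f_{ij}.$$
By (2), the sum has expectation at most $\varepsilon|\mathcal J|/2$. Submodularity gives $v_i(A_i)\le|N(i)|$. Excluding the inactive bidders therefore costs at most $\zeta\Delta|\mathcal J|=\varepsilon|\mathcal J|/2$ in expectation. ∎

## V. Mechanism Modification

Without a bound on values, no single fee scale works. Large fees destroy welfare where values are low, and small fees have little effect where values are high.

We therefore estimate the scale from a sample of bidders, and separate regions of different scales by a random cut. A fee floor handles regions overshadowed by a distant, much more valuable bidder.

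Let $u_i=\max\big(0,\max_{j\in N(i)}v_i(\{j\})\big)$, $p=\varepsilon/8$, and $\kappa=1/(2\Delta)$. A maximum over an empty set of bidders is 0. The remaining constants are fixed below.

**Mechanism 2 (Arbitrary Values).**

1. *Sampling.* Each bidder independently becomes a *probe* with probability $p$.
2. *Estimation.* From the probes $s$, each slot $j$ computes
$$\sigma_j=\max_{\mathrm{dist}(s,j)\le Q}\kappa^{\mathrm{dist}(s,j)}u_s,\qquad
\tau_j=\kappa^{Q-4R}\max_{\mathrm{dist}(s,j)\le Q+2R}u_s.$$
3. *Rounding.* Draw one shared $\theta$, uniform on $[0,1)$. Let $V_j$ be the smallest number of the form $\beta^{m+\theta}$, $m\in\mathbb Z$, that is at least $\kappa^{-(D+1)}\sigma_j$. If $\sigma_j=0$, let $V_j=0$.
4. *Cutting.* A bidder is *cut* if he has slots $j,j'$ with $V_j\ne V_{j'}$ and $0<\sigma_j\le\sigma_{j'}\le\kappa^{-2}\sigma_j$.
5. *Auction.* Delete the probes and cut bidders, who receive and pay nothing. Run Framework 1 in the remaining graph, with fees (1) at scale $V_j$ and floor $\tau_j$.

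The sample can miss bidders with unusually high values. The next lemma controls them.

Choose an integer $n_0\ge1$ with $n_0\Delta^5(1-p)^{n_0}\le1/2$. Set $D=4n_0$ and $K=3n_0\Delta^7$. Call a bidder $k$ *covered* if some probe $s$ within distance $D$ has $u_s\ge u_k$. Every probe covers himself. Call a slot *safe* if all its neighbors are covered.

**Lemma 5 (Growth Between Safe Slots).** *Fix a bidder $i$. Let $P_k$ be the nodes reachable from $i$ in $G$ by a path containing at most $k$ safe slots. Then $\mathbb E|P_k|\le K^{k+1}$.*

The proof is in Appendix F. We now fix the other constants, in this order.

- Choose $\beta>1$ with $2\Delta^2\ln(1/\kappa)/\ln\beta\le\varepsilon/8$.
- Choose $\rho=\eta>0$ with $2\Delta\beta\kappa^{-(D+1)}\eta(1+\ln\Delta)\le\varepsilon/8$.
- In (3), take $\zeta=\varepsilon/(8\Delta^2)$ and $b=K^{L+2}/\zeta$.
- Choose an odd $R>K^{\ell+2}/\zeta$ with $(1-p)^{(R-1)/2}\le\zeta$.
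- Choose an integer $Q\ge\max(4R,D+1)$ with $2^{4R-Q}\Delta^{6R+2}\le\varepsilon/8$.

All of them depend only on $\Delta$ and $\varepsilon$.

**Theorem 2 (Efficiency for Arbitrary Values).** *Suppose degrees are at most $\Delta$ and valuations are gross substitutes. Mechanism 2 is feasible, universally truthful, and individually rational, with no deficit. It uses one shared random number and is $(Q+3R)$-local, where the radius depends only on $\Delta$ and $\varepsilon$. Its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* A probe's payoff is always zero. The fees and cuts depend on no reports other than the probes', so Proposition 1 applies to the remaining bidders. Locality follows from Steps 2–5.

*Step 1: the loss before exclusions.* Let each bidder with $u_i>0$ point to his best single slot. Give each slot to the highest bidder pointing to it. This shows that
$$\sum_i u_i\le\Delta\,\mathrm{OPT}.\tag{4}$$
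At most $\Delta^d$ slots are at distance $d$ from a probe. Therefore
$$\sum_j\sigma_j\le2\Delta\,\mathrm{OPT},\qquad
\sum_j\tau_j\le\kappa^{Q-4R}\Delta^{Q+2R+1}\sum_i u_i\le\frac\varepsilon8\mathrm{OPT}.$$
Also $V_j\le\beta\kappa^{-(D+1)}\sigma_j$. By (2), the expected fees on a fixed optimal allocation $A^*$ total at most $\varepsilon\,\mathrm{OPT}/4$.

Given the sample, a pair with $0<\sigma_j\le\sigma_{j'}\le\kappa^{-2}\sigma_j$ is rounded differently with probability at most $2\ln(1/\kappa)/\ln\beta$. Thus each bidder is cut with probability at most $\varepsilon/8$, and deleted with probability at most $\varepsilon/4$.

Let $A$ maximize net welfare among the remaining bidders. Comparing it with the restriction of $A^*$ gives
$$\mathbb E\,v(A)\ge(1-\varepsilon/2)\mathrm{OPT}.\tag{5}$$

*Step 2: exclusions are rare.* Fix $i$, and let $\Omega$ be his radius-$R$ ball in $G$. Let $M$ be the largest $u_s$ of a probe in $\Omega$. Let $F$ be the largest $u_s$ of a probe with $Q-R<\mathrm{dist}(i,s)\le Q+R$. Consider three conditions on the sample:

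- $|P_{L+1}|\le b$;
- $|P_{\ell+1}|<R$;
- fewer than $(R-1)/2$ bidders $k\in\Omega$ have $u_k>M$.

Each fails with probability at most $\zeta$. For the first two, use Lemma 5 and Markov's inequality. If the third fails, then none of the $(R-1)/2$ highest bidders in $\Omega$ is a probe.

Fix a sample satisfying all three conditions, and fix $\theta$. Suppose $i$ is not deleted. His test market lies in $\Omega$. There are two cases.

*Case 1: $\kappa^{Q-4R}F<M$.* Consider any slot $j\in\Omega$. The best probe in $\Omega$ contributes at least $\kappa^{2R}M$ to $\sigma_j$. Any probe farther than $Q-R$ from $i$ contributes at most $\kappa^{Q-2R}F$, which is smaller. Hence
$$\sigma_j=\max_{\mathrm{dist}(i,s)\le Q-R}\kappa^{\mathrm{dist}(s,j)}u_s>0.$$
Two slots of $\Omega$ with a common neighbor thus have estimates within a factor $\kappa^{-2}$. By the cutting rule, all slots of the test market have the same scale $V>0$.

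If $j$ is safe and $k$ is its neighbor, then $V_j\ge\kappa^{-(D+1)}\sigma_j\ge u_k$. We may therefore designate the safe slots as regular in the test market with $i$ added.

Now $\Lambda_L\subseteq P_{L+1}$, so $|\Lambda_L|\le b$. The inner market together with $i$ is connected and contained in $P_{\ell+1}$. All its nodes are therefore at distance less than $R$ from $i$ in the remaining graph. By Proposition 2, $i$ is inactive with probability at most $\zeta$.

*Case 2: $\kappa^{Q-4R}F\ge M$.* Every slot of $\Omega$ has floor $\tau_j\ge M$. By submodularity and the tie-breaking rule, bidders with $u_k\le M$ receive nothing in any allocation $A(X)$ of the test market.

If $\Gamma(N(i))$ met $\Gamma(\partial)$, Lemma 1(b) would give a path from $N(i)$ to $\partial$ whose bidders all have $u_k>M$. Such a path has at least $(R-1)/2$ bidders, contrary to the third condition. By Lemma 1(d), $i$ is active.

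*Step 3: the total loss.* Each bidder remains but is inactive with probability at most $4\zeta$. Since $v_i(A_i)\le\Delta u_i$, inequality (4) bounds the expected loss from exclusions by
$$4\zeta\Delta^2\,\mathrm{OPT}=\varepsilon\,\mathrm{OPT}/2.$$
Together with (5), this proves the theorem. ∎

In particular, one bidder's outcome can be computed by inspecting a number of nodes that depends only on $\Delta$ and $\varepsilon$. This gives a $(1-\varepsilon)$-approximate local computation mechanism in the sense of [3].

## VI. Limits Beyond Gross Substitutes

Decreasing marginal values alone do not suffice.

**Proposition 3 (Submodular Valuations).** *For every fixed $r$, no feasible $r$-local algorithm guarantees more than $402/403$ of the optimal welfare in expectation for monotone submodular valuations on graphs of degree at most 6. This holds even with shared randomness and without incentive constraints.*

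The proof is in Appendix G.

## VII. Conclusion

On bounded-degree encounter graphs with gross-substitutes valuations, a truthful mechanism can approach the network-wide optimum using only bids within a constant radius. Small random fees allow most bidders' VCG prices to be determined exactly from nearby bids.

Our result concerns one scheduling period, and does not address incentives across periods. The radius in Theorem 2 is doubly exponential in a polynomial of $\Delta/\varepsilon$. We leave open whether it can be made polynomial, whether the shared random number can be removed, and whether a deterministic mechanism exists.

## Appendix

### A. Proof of Lemma 1

We use standard facts about $M^\natural$-concave functions, which may take the value $-\infty$ [18, Ch. 6]. They are submodular. The class is closed under adding linear functions, restricting to a box, and taking supremal convolutions.

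Let $\widehat W(Y)$ be the best net welfare when exactly the slots $Y$ are sold. It is a restricted convolution of the bidders' net valuations, so it is $M^\natural$-concave. So is $W$, which is obtained by a further convolution with the zero function.

(a) Monotonicity is clear, and submodularity follows from the facts above. Write
$$I(S;Y)=\big[W(J\setminus Y)-W(J\setminus(S\cup Y))\big]-\big[W(J)-W(J\setminus S)\big].$$
This is zero at $Y=\emptyset$ and nondecreasing in $Y$. It is also symmetric in $S$ and $Y$.

(b) Suppose a component avoids $Z$. Exchange its edges between the two allocations. Both remain feasible for their slot sets. Each bidder in the component exchanges his two bundles, so the sum of the net welfares is unchanged. This contradicts uniqueness of the optima.

(c) Let $Y$ and $Y'$ be the sold sets without and with $o$. If $o\notin Y'$, then $Y=Y'$. Otherwise, the exchange property gives $T\subseteq Y\setminus Y'$ with $|T|\le1$ and
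$$\widehat W(Y')+\widehat W(Y)\le\widehat W\big((Y'\setminus\{o\})\cup T\big)+\widehat W\big((Y\cup\{o\})\setminus T\big).$$
The first set on the right avoids $o$. Optimality and uniqueness force it to equal $Y$. Hence $Y\setminus Y'=T$.

(d) Apply both symmetric differences to $A(J)$. Since $\Gamma(S)$ and $\Gamma(Y)$ are disjoint, the result is an allocation avoiding $S\cup Y$. Its net welfare is $W(J\setminus S)+W(J\setminus Y)-W(J)$. Thus $I(S;Y)\le0$, and (a) gives equality. The argument holds for every sufficiently small $\xi$. ∎

### B. Proofs of Lemma 2 and Proposition 1

Put $\pi(S)=W(J)-W(J\setminus S)$. By Lemma 1(a), $I(S;Y)=0$ for all $S\subseteq N$ and $Y\subseteq\partial$. Equivalently,
$$W\big(J\setminus(S\cup Y)\big)=W(J\setminus Y)-\pi(S).$$
Let $U(Y)$ be the best net welfare of the new bidders using $Y$ and the new slots. After $S$ is withdrawn, the optimum of the extension is
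$$\max_{Y\subseteq\partial}\big[W(J\setminus(S\cup Y))+U(Y)\big]
=\max_{Y\subseteq\partial}\big[W(J\setminus Y)+U(Y)\big]-\pi(S).$$
This proves Lemma 2.

The whole network without $i$ is an extension of his test market across $\partial$. If $i$ is active, the best network-wide net welfare subject to giving him $S$ is therefore $v_i(S)-p_i(S)$ plus a constant. He thus receives his bundle in the unique global optimum. These bundles are disjoint, which proves feasibility.

Neither activity nor the price list depends on $i$'s report. A truthful report selects a best bundle from that list, also at $\xi=0$. Prices are nonnegative and $p_i(\emptyset)=0$. ∎

### C. Proof of Lemma 3

Rescale so that $V=1$, and condition on all fees outside $j$. For a neighbor $k$ of $j$, let $W_k(X)$ be the best net welfare on $X$ when $j$ must go to $k$ at zero fee. Define
$$a_k=W_k(J\setminus Z)-W\big(J\setminus(Z\cup\{j\})\big)-\tau_j,\qquad
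a'_k=W_k(J)-W(J\setminus\{j\})-\tau_j.$$
For neighbors in $G$ that are absent from the market, set both to $-\infty$.

We claim that $a'_k\le a_k\le1$. The upper bound follows from submodularity of $v_k$. For the other inequality, make $k$ the only bidder for $j$ and add a large bonus to his value for $j$. He then receives $j$ whenever it is available, and Lemma 1(a) in this modified market gives the claim.

Write $x_k=x_{kj}$ and $z=z_j$. Under the vector $a$, slot $j$ goes to the bidder with the largest $a_k+x_k$ if that number exceeds $z+\max_lx_l$. Otherwise it is unsold. Ties have probability zero. The same description holds for $a'$.

Move from $a$ to $a'$ one coordinate at a time. Consider the step that lowers coordinate $k$ from $\alpha\le1$ to $\alpha'$. Condition also on $x_l$ for all $l\ne k$. Let $y$ be the largest current value of $a_l+x_l$ among the rivals, with $y=-\infty$ if there are none. Let $m=\max_{l\ne k}x_l$, with $m=0$ if $k$ is the only neighbor. Write $x=x_k$ and $E=(\alpha',\alpha)\cap(0,1]$.

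The owner can change in only two ways.

*From $k$ to a rival.* This requires $\alpha'<y-x<\alpha$ and $y>\max(m,x)$. In particular, $y>m$ and $y-x\in E$. The density of $x$ at any real $t$ is at most $\Pr[x>t]/\eta$. The probability of this change is therefore at most
$$\frac1\eta\,\mathbf 1\{y>m\}\int_E\Pr[x>y-s]\,ds.\tag{6}$$

*From $k$ to nobody.* This occurs when $s=z+\max(m,x)-x$ lies in $(\alpha',\alpha)$ and $s+x>y$. Its probability is
$$\int_{\alpha'}^{\alpha}\mathbb E\Big[g\big(s+x-\max(m,x)\big)\mathbf 1\{s+x>y\}\Big]\,ds.$$
If $y>m$, $s\in E$, and $s+x>y$, then the argument of $g$ lies in $(0,1]$. The probability is therefore at least
$$\rho\,\mathbf 1\{y>m\}\int_E\Pr[x>y-s]\,ds.\tag{7}$$

By (6) and (7), the probability of any change in this step is at most $C$ times the probability that $j$ becomes unsold in this step. Once unsold, $j$ stays unsold as coordinates decrease. The latter events are thus disjoint, and their union is the event that $j$ is sold under $a$ and unsold under $a'$. Summing over the steps proves the lemma. ∎

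### D. Proof of Lemma 4

Write $\Gamma=\Gamma(\{o\})$. For $k\ge1$, let $s_k$ be the expected number of regular slots $j\in\Gamma$ with $\delta(o,j)\ge k$. Let $t_k$ be the probability that $\Gamma$ contains any node with $\delta(o,\cdot)\ge k$.

Sum Lemma 3 over the regular slots with $\delta(o,j)\ge k$. By Lemma 1(c), the events on the right are disjoint. Each implies that $\Gamma$ reaches level $k$. Hence $s_k\le Ct_k$, and in particular $s_1\le C$.

By Lemma 1(b), $\Gamma$ is connected. Along a path, $\delta(o,\cdot)$ increases by at most one per step, and only on entering a regular slot. If $\Gamma$ reaches level $k$, it therefore contains a regular slot at exactly that level. Thus $t_k\le s_k-s_{k+1}$.

The two inequalities give $s_{k+1}\le(1-1/C)s_k$. Consequently,
$$t_k\le s_k\le C(1-1/C)^{k-1}\le q_k.\qquad∎$$

### E. Proof of Proposition 2

Work in the inner market, with slot set $J$. Write $N=N(i)$ and $Y=\Lambda_\ell$. We show that $\Gamma(N)$ and $\Gamma(Y)$ are likely to lie on opposite sides of $\Lambda_L$.

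*Changes caused by $N$.* Withdraw the slots of $N$ one at a time, and apply Lemma 4 to each withdrawal. Deleting nodes cannot decrease $\delta$. Hence $\Gamma(N)$ contains a node of depth at least $L$ with probability at most $\Delta q_L\le\zeta/2$.

*Changes caused by $Y$.* Fix $j\in\Lambda_L$. Let $W_t$ be the optimal net welfare when $z_j$ is set to zero and all fees on $Y$ are raised by $t\ge0$. Define
$$h(t)=W_t(J)-W_t(J\setminus\{j\}).$$
The slots in $Y$ are regular, so they add no net value at $t=V$. Thus, with $z_j=0$, the marginal value of $j$ is $h(0)$ when $Y$ is present and $h(V)$ when $Y$ is absent.

Up to a null event, $j$ is sold in $A(J\setminus Y)$ and unsold in $A(J)$ exactly when
$$h(0)<Vz_j<h(V).$$
The function $h$ is independent of $z_j$, whose density is at most $C$. Lemma 3 now gives
$$\Pr[j\in\Gamma(Y)]\le\frac{C^2}{V}\,\mathbb E\big[h(V)-h(0)\big].\tag{8}$$

The function $W_t(X)$ is continuous and piecewise linear in $t$. Wherever it is differentiable, its derivative is minus the number of slots of $Y$ sold. By Lemma 1(c), $h'(t)\le1$ almost everywhere. Moreover, $h'(t)>0$ only if withdrawing $j$ affects a slot of $Y$.

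Every $y\in Y$ has $\delta(j,y)\ge\ell-L$. For fixed $t$, the surcharge only raises floors, and Lemma 4 does not require its starting slot to be regular. Integrating its bound over $t\in[0,V]$ gives
$$\mathbb E\big[h(V)-h(0)\big]\le Vq_{\ell-L}.$$
By (8), $\Gamma(Y)$ meets $\Lambda_L$ with probability at most $bC^2q_{\ell-L}\le\zeta/2$.

*Exactness.* With probability at least $1-\zeta$, neither event occurs. Then $\Gamma(N)$ contains only nodes of depth less than $L$. The set $\Gamma(Y)$ contains no such node: by Lemma 1(b), it would otherwise contain a path from that node to $Y$, and this path would cross $\Lambda_L$. Lemma 1(d) gives $I(N;Y)=0$.

The radius-$R$ test market, with or without its boundary $\partial$, is an extension of the inner market across $Y$. By Lemma 2, withdrawing $N$ has the same cost in both. This is the condition $I(N;\partial)=0$. ∎

### F. Proof of Lemma 5

Call two bidders *close* if their distance is at most 4. We reveal which bidders are probes by inspecting them one at a time.

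A *search* begins by inspecting a given uninspected bidder. It then repeatedly inspects the uninspected bidder with the largest $u$ among those close to a bidder inspected in this search. It stops when it finds a probe, has inspected $n_0$ non-probes, or has no candidate left.

If it inspects $n_0$ non-probes, we start new searches from all remaining candidates, one after another, skipping any that have been inspected meanwhile. Call the resulting family of searches a *cascade*.

Conditional on the past, a search starts at most $n_0\Delta^5(1-p)^{n_0}\le1/2$ new searches in expectation. A cascade therefore inspects at most $2n_0$ bidders in expectation.

After each cascade, the following property holds:

> $(*)$ Every uninspected bidder $y$ close to an inspected non-probe $x$ is covered.

Indeed, since $y$ remains uninspected, the search that inspected $x$ must have ended by finding a probe $s$. It chose $s$ while $y$ was a candidate, so $u_s\ge u_y$. Also $\mathrm{dist}(s,y)\le4n_0=D$.

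Run cascades from all bidders within distance 2 of $i$, skipping those already inspected, and let $X_0$ be the inspected set. Obtain $X_{k+1}$ by doing the same from all bidders within distance 6 of $X_k$. Then
$$\mathbb E|X_0|\le2n_0\Delta^3,\qquad
\mathbb E|X_{k+1}|\le(1+2n_0\Delta^7)\,\mathbb E|X_k|\le K\,\mathbb E|X_k|.$$

We prove by induction that every bidder in $P_k$ is within distance 2 of $X_k$. Take a path to such a bidder with at most $k$ safe slots. Let $x$ be the bidder immediately after its last safe slot, or let $x=i$ if there is none.

All bidders within distance 2 of $x$ belong to $X_k$. This holds by construction if $x=i$. Otherwise, the bidder preceding that safe slot lies in $P_{k-1}$, so induction puts $x$ within distance 4 of $X_{k-1}$.

Every later slot of the path is unsafe, so we can choose an uncovered neighbor of each. These bidders are non-probes. The first is within distance 2 of $x$, and consecutive ones are close. By $(*)$, they all lie in $X_k$. The endpoint is either $x$ or within distance 2 of the last of them. This completes the induction.

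Thus every node of $P_k$ is within distance 3 of $X_k$, and
$$\mathbb E|P_k|\le\Delta^4\,\mathbb E|X_k|\le K^{k+1}.\qquad∎$$

### G. Proof of Proposition 3

Given a cubic graph, create one bidder per vertex. For each edge, create one red and one blue slot, both available to its two endpoints. Each bidder has the valuation
$$v(S)=|S|(13-|S|)+\mathbf 1\{S\text{ consists of his three red slots or his three blue slots}\}.$$
The first term has successive marginal values $12,10,\dots,2$. The bonus is 1 and occurs only at size three. Hence $v$ is monotone and submodular.

There are cubic graphs $H$ of arbitrarily large girth in which every independent set contains at most $6/13$ of the vertices [19]. Choose one with girth greater than $2r+2$.

There are three slots per bidder, so concavity bounds the average of the first term by 30. The bidders earning a red bonus form an independent set, as do those earning a blue bonus. On two disjoint copies of $H$, welfare is therefore at most $30+12/13$ per bidder.

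On the bipartite double cover of $H$, one side can take all red slots and the other all blue slots. This gives 31 per bidder.

Assign identifiers uniformly at random from the same set in these two instances. A bidder's radius-$r$ view has the same distribution in both, so any $r$-local algorithm has the same expected welfare on both. For some assignment of identifiers on the double cover, its ratio is at most
$$\frac{30+12/13}{31}=\frac{402}{403}.\qquad∎$$

## References

[1] M. Tang, H. Pang, S. Wang, L. Gao, J. Huang, and L. Sun, "Multi-dimensional auction mechanisms for crowdsourced mobile video streaming," arXiv:1703.06648.

[2] L. Gao, M. Tang, H. Pang, J. Huang, and L. Sun, "Multi-user cooperative mobile video streaming: Performance analysis and online mechanism design," arXiv:1805.09249.

[3] A. Hassidim, Y. Mansour, and S. Vardi, "Local computation mechanism design," arXiv:1311.3939.

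[4] J. Hirvonen and S. Ranjbaran, "Designing local distributed mechanisms," arXiv:2411.06788.

[5] D. C. Parkes and J. Shneidman, "Distributed implementations of Vickrey-Clarke-Groves mechanisms," *Proc. AAMAS*, 2004.

[6] N. Heydaribeni and A. Anastasopoulos, "Distributed mechanism design for network resource allocation problems," arXiv:1904.01222.

[7] G. L. Miller, R. Peng, and S. C. Xu, "Parallel graph decompositions using random shifts," *Proc. SPAA*, 2013.

[8] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, 2016.

[9] B. Vöcking, "A universally-truthful approximation scheme for multi-unit auctions," *Proc. SODA*, 2012.

[10] S. Dobzinski, N. Nisan, and M. Schapira, "Truthful randomized mechanisms for combinatorial auctions," *Proc. STOC*, 2006.

[11] M. Gupta and R. Peng, "Fully dynamic $(1+\varepsilon)$-approximate matchings," *Proc. FOCS*, 2013.

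[12] D. Gamarnik, T. Nowicki, and G. Swirszcz, "Maximum weight independent sets and matchings in sparse random graphs," *Random Structures & Algorithms*, 2006.

[13] W.-K. Lam and A. Sen, "Correlation decay for maximum weight matchings on sparse graphs," preprint, 2025.

[14] K. Krishnan and G. Ray, "Uniqueness and CLT for the ground state of the disordered monomer-dimer model on $\mathbb Z^d$," preprint, 2024.

[15] J. van den Berg, "On the absence of phase transition in the monomer-dimer model," in *Perplexing Problems in Probability*, 1999.

[16] X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou, "Deterministic counting from coupling independence," preprint, 2024.

[17] S. Fujishige and Z. Yang, "A note on Kelso and Crawford's gross substitutes condition," *Mathematics of Operations Research*, 2003.

[18] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[19] B. Bollobás, "The independence ratio of regular graphs," *Proc. American Mathematical Society*, 1981.
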